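\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\rr}{\mathbb R}\newcommand{\EE}{\mathbb E}
\newcommand{\cL}{\mathcal L}\newcommand{\cD}{\mathcal D}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bth}{\bm\theta}\newcommand{\bxi}{\bm\xi}
\newcommand{\bze}{\bm\zeta}\newcommand{\bpi}{\bm\pi}
\newcommand{\ba}{\bm a}\newcommand{\bb}{\bm b}\newcommand{\bc}{\bm c}
\newcommand{\be}{\bm e}\newcommand{\bp}{\bm p}\newcommand{\bq}{\bm q}
\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}\newcommand{\bw}{\bm w}
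\newcommand{\bx}{\bm x}\newcommand{\by}{\bm y}\newcommand{\bz}{\bm z}
\newcommand{\bJ}{\bm J}\newcommand{\bG}{\bm G}

\begin{document}
\title{DECORE: Decoupling Arbitrary Convex Losses from Self-Concordant Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many optimization problems add a self-concordant regularizer or barrier to a convex loss that is not self-concordant. The usual approach nests one solver inside another, so the complexities of the two terms multiply. We show that they can be decoupled, with no smoothness assumption on the loss. For a sum of black-box convex losses of total dimension $M$ and a $\nu$-self-concordant barrier, accuracy $\epsilon$ is reached with $O(M\log(1/\epsilon))$ subgradient calls to individual losses and $O(\sqrt\nu\log(1/\epsilon))$ calls to the barrier. The first count is optimal even without a barrier. The second is the interior-point bound for a single linear objective. Another algorithm keeps this second count while attaining the optimal dimension-free rates for stochastic gradients and inexact Hessians, such as mini-batch generalized Gauss-Newton matrices. Both results also hold for self-concordant regularizers that are not barriers, which gives a global convergence rate for the convex SCORE problem class. Complexity is measured in oracle calls throughout.
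\end{abstract}

\section{Introduction}

This paper concerns the minimization of a convex loss plus a self-concordant regularizer, when each is known only through its derivatives at queried points. Either term is well understood alone. A linear function is minimized over the domain of a $\nu$-self-concordant barrier in $O(\sqrt\nu\log(1/\epsilon))$ Newton steps \cite{NN}. An arbitrary convex function of $d$ variables is minimized with $O(d\log(1/\epsilon))$ subgradients \cite{NY}, and a sum of such functions with a number of individual subgradients nearly linear in their total dimension \cite{Dong}. Under smoothness assumptions, optimal dimension-free rates are known for second-order methods \cite{MS,Carmon,ASS}, including stochastic ones \cite{Aga23,Aga26}.

Combining these tools is expensive. A method that makes $K$ calls to the loss meets the regularizer in $K$ subproblems, and each needs an interior-point solve. A path-following method \cite{TKC} makes about $\sqrt\nu$ calls to the barrier, but it minimizes the loss plus a quadratic after each of them. In both cases one of the two counts is a product. The bounds of \cite{DN,Gold} avoid nesting by requiring that the objective, possibly after adding a reference function, is itself self-concordant. Gradient sliding \cite{Lan} separates the costs of two terms that are measured in one fixed norm. The work closest to our aim is that of Gatmiry and Mhammedi \cite{GM}. Their online method processes $K$ subgradients with $\tilde O(K)$ gradients and $\tilde O(\sqrt{\nu K})$ Hessians of the barrier.

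The SCORE framework of Adeoye and Bemporad \cite{SCORE} suggests a sharper question. They assume self-concordance of the regularizer only, let its Newton decrement determine the step length, and move the linear algebra from the space of parameters to the smaller space of model outputs. Their analysis is local, and they ask for a global rate. Can the regularizer alone determine how often its curvature is computed, while the loss alone determines how often the data are queried?

We show that it can, through a scheme that we call DECORE (decoupled regularization). The main result, Theorem~\ref{thm:main}, covers every convex loss. Its number of loss calls is linear in the number of model outputs, its number of regularizer calls is that of one interior-point solve, and both are logarithmic in the accuracy. Theorem~\ref{thm:ggn} is the dimension-free counterpart for mini-batch gradients and generalized Gauss-Newton (GGN) matrices. The idea is to evaluate the regularizer only at a running average of the points proposed by the loss model. This average stays feasible and travels a short path in the Hessian metric, however much the proposals jump.

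Several ingredients have earlier sources. Evaluation at a running average appears in \cite{NS}, damping by the Hessian of one term of an objective in \cite{AMR}, and the reuse of a barrier Hessian within a Dikin ellipsoid in \cite{GM}. Our two models of each loss are a functional version of the inner and outer approximations of Dong et al.\ \cite{Dong}, which use the universal and entropic barriers \cite{NN,BE}. The second algorithm uses the extragradient acceleration of \cite{MS}, with shortened steps in the spirit of \cite{Carmon}.

Section~\ref{sec:pre} states the assumptions and builds a model of the regularizer. Section~\ref{sec:cp} treats arbitrary convex losses, and Section~\ref{sec:ggn} treats mini-batch second-order information. Section~\ref{sec:cmp} compares the bounds with existing ones. The proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation and Basic Assumptions}

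We write $\partial h$ and $\partial^2h$ for the gradient and Hessian of $h$, and $\|\cdot\|$ for the Euclidean norm. The local norm of a self-concordant function $h$ is $\|\bv\|_{\bth}=\ip{\bv}{\partial^2h(\bth)\bv}^{1/2}$, with dual norm $\|\cdot\|^*_{\bth}$. We put
\[
\eta(\bth)=\|\partial h(\bth)\|_{\bth}^*,\qquad
D_h(\bu,\bth)=h(\bu)-h(\bth)-\ip{\partial h(\bth)}{\bu-\bth},\qquad
\omega(r)=r-\ln(1+r).
\]
The notation $O(\cdot)$ in our theorems hides absolute constants only. For $\lambda\ge0$, the problem is
\begin{equation}\label{eq:prob}
\cL^*=\inf_{\bth\in\dom h}\cL(\bth),\qquad \cL(\bth)\coloneqq g(\bth)+\lambda h(\bth).
\end{equation}
When $\lambda=0$, the function $h$ only describes a constraint.

\begin{assumption}[SCORE]\label{as:sc}
The loss $g\colon\rr^{n_w}\to\rr$ is convex. The regularizer $h$ is $C^3$ on an open convex domain, has a positive definite Hessian, tends to $+\infty$ at every boundary point of its domain, and satisfies
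$|\partial^3h(\bth)[\bv,\bv,\bv]|\le2\|\bv\|_{\bth}^3$.
\end{assumption}

An $M_h$-self-concordant regularizer is brought to this form by replacing $(h,\lambda)$ with $(M_h^2h,\lambda/M_h^2)$. A \emph{regularizer call} returns $h$, $\partial h$ and $\partial^2h$ at one point of $\dom h$. There is no other access to $h$ or to its domain.

\begin{assumption}\label{as:data}
A point $\bth_0\in\dom h$ and numbers $\epsilon,R,\cD>0$ are known such that some $\bu\in\dom h$ satisfies
\[
\cL(\bu)\le\cL^*+\epsilon,\qquad\|\bu-\bth_0\|\le R,\qquad D_h(\bu,\bth_0)\le\cD .
\]
\end{assumption}

\begin{remark}\label{rem:D}
Let \eqref{eq:prob} have a solution $\bth^*$ within distance $R$ of $\bth_0$ (in the closure of $\dom h$ if $\lambda=0$).
\begin{enumerate}
\item[(i)] If $\lambda>0$, $g\ge0$ and $\bth_0$ minimizes $h$, then $D_h(\bth^*,\bth_0)\le g(\bth_0)/\lambda$.
\item[(ii)] Let $h$ be a $\nu$-self-concordant barrier, that is, $\eta^2\le\nu$ everywhere. If $\eta(\bth_0)\le1/4$ and $\Delta_0\ge\max\{\epsilon,\cL(\bth_0)-\cL^*\}$, one may take $\cD=2\nu\ln(\Delta_0/\epsilon)+1$.
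\end{enumerate}
\end{remark}

Both algorithms are written for the \emph{reduced problem}
\begin{equation}\label{eq:red}
f^*=\inf_{\bx\in\dom F}f(\bx),
\end{equation}
with $f$ convex and $F$ self-concordant. For $\lambda=0$ we take $(f,F,\bx_0)=(g,h,\bth_0)$. For $\lambda>0$ we add one variable.

\begin{lemma}\label{lem:lift}
Let $\lambda>0$ and $\beta=1+\cD+R\|\partial h(\bth_0)\|$. For $\bx=(\bth,\upsilon)$ put
\[
\psi(\bx)=h(\bth_0)+1+\frac{\beta\upsilon}{R}-h(\bth),\quad
F(\bx)=4\bigl[h(\bth)-\ln\psi(\bx)\bigr],\quad
f(\bx)=g(\bth)+\lambda\Bigl(h(\bth_0)+1+\frac{\beta\upsilon}{R}\Bigr),
\]
and let $\bx_0=(\bth_0,0)$. Then $f^*=\cL^*$, $f(\bx_0)=\cL(\bth_0)+\lambda$, and $\cL(\bth)\le f(\bx)$ on $\dom F$. Problem \eqref{eq:red} satisfies Assumptions~\ref{as:sc} and~\ref{as:data} with weight $0$ and constants
\[
2\epsilon,\qquad 2R,\qquad 8\cD+4\ln\max\{1,\lambda/\epsilon\}.
\]
One call to $h$ provides one call to $F$.
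\end{lemma}

\subsection{Approximate Gradient Scheme}

From now on, local norms refer to $F$. Between regularizer calls we replace $\partial F$ with a model. A Taylor model would jump at each new call, so we add a term that removes the jump and fades as the point moves away.

\begin{definition}[Chart]
A \emph{chart} is a pair $(\bc,\be)$ with $\bc\in\dom F$ and $\|\be\|_{\bc}^*\le1/9$. Its \emph{cell} is $\{\bw\colon\|\bw-\bc\|_{\bc}\le1/4\}$, and its \emph{model}, defined on the whole space, is
\[
P(\bw)=\partial F(\bc)+\partial^2F(\bc)(\bw-\bc)+\max\{0,\,1-4\|\bw-\bc\|_{\bc}\}\,\be .
\]
To \emph{renew} the chart at a boundary point $\bw$ of its cell is to replace it with $(\bw,P(\bw)-\partial F(\bw))$.
\end{definition}

A renewal costs one regularizer call and leaves the value $P(\bw)$ unchanged. It produces a chart by part (ii) of the next lemma.

\begin{lemma}\label{lem:chart}
The model of a chart has the following properties.
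\begin{enumerate}
\item[(i)] $P$ is Lipschitz, and $\ip{P(\bw)-P(\bw')}{\bw-\bw'}\ge\frac12\|\bw-\bw'\|_{\bc}^2$ for all $\bw,\bw'$.
\item[(ii)] Every $\bw$ in the cell lies in $\dom F$, and $P(\bw)-\partial F(\bw)$ has norm at most $1/9$ in both $\|\cdot\|_{\bc}^*$ and $\|\cdot\|_{\bw}^*$.
\item[(iii)] For $\bw$ in the cell and any $\bu\in\dom F$,
\[
V(\bu,\bw)\coloneqq F(\bu)-F(\bw)-\ip{P(\bw)}{\bu-\bw}\ge-1/36 .
\]
\end{enumerate}
\end{lemma}

\begin{remark}\label{rem:len}
The algorithms start from the chart $(\bx_0,\bm0)$. By the \emph{length} of a path we mean its length when each piece is measured in the norm $\|\cdot\|_{\bc}$ of the chart then in use. Before each renewal the iterate travels from the centre of a cell to its boundary. Hence the number of renewals is at most four times the length of the path.
\end{remark}

\section{Decoupled Regularization (DECORE) for Arbitrary Convex Losses}\label{sec:cp}

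\begin{assumption}\label{as:sum}
The loss is $g(\bth)=\sum_{n=1}^N\ell_n(\bJ_n\bth)$, where the matrices $\bJ_n\in\rr^{d_n\times n_w}$ are known, $\|\bJ_n\|\le1$, and the functions $\ell_n\colon\rr^{d_n}\to\rr$ are convex. A known $L>0$ bounds the norms of the subgradients of $\ell_n$ within distance $4R$ of $\bJ_n\bth_0$.
\end{assumption}

In this section a \emph{loss call} returns the value and a subgradient of one $\ell_n$ at one point. We put $M=\sum_nd_n$. Every convex function has bounded subgradients on a ball, so the case $N=1$, $\bJ_1=\bm I$ includes every convex $g$.

Pass to problem \eqref{eq:red} and translate so that $\bx_0=\bm0$. Up to a constant, the objective is then
\[
f(\bx)=\ip{\ba}{\bx}+\sum_n\ell_n(\bJ_n\bx),
\]
where $\ba$ is known and $\bJ_n$ has gained a zero column if $\lambda>0$. In the description of the algorithm, $\epsilon,R,\cD$ are the constants of the reduced problem, and $\Delta=R(\|\ba\|+NL)$.

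Suppose that $\ell_n$ has been called at points $\bw_j$ and has returned subgradients $\by_j$. We keep a lower model of $\ell_n$ and a lower model of its conjugate:
\[
\varphi_n(\bw)=\max_j\{\ell_n(\bw_j)+\ip{\by_j}{\bw-\bw_j}\},\qquad
\varphi_n^\circ(\by)=\max_j\{\ip{\by}{\bw_j}-\ell_n(\bw_j)\}.
\]
Let $B_n$ and $B_n^\circ$ be the balls in $\rr^{d_n}$ about the origin of radii $2R$ and $2L$. For $A>0$ define
\begin{equation}\label{eq:Z}
Z_n(A,\bxi)=\ln\frac1{|B_n|}\int_{B_n}e^{\ip{\bxi}{\bw}-A\varphi_n(\bw)}d\bw,\qquad
Z_n^\circ(A,\bxi)=\ln\frac1{|B_n^\circ|}\int_{B_n^\circ}e^{\ip{\bxi}{\by}-A\varphi_n^\circ(\by)}d\by .
\end{equation}
The state of the algorithm consists of these models, a chart, a weight $A$, and a point $\bx$ in the cell. With a constant $W>0$ and $\bb=W(P(\bx)-\partial F(\bm0))$, put
\begin{align}
U&=A\ip{\ba}{\bx}+\sum_nZ_n^\circ(A,A\bJ_n\bx),\label{eq:U}\\
\Phi&=\max_{\bxi_1,\dots,\bxi_N}\Bigl\{-\sum_nZ_n(A,\bxi_n)-\frac{R^2}2\Bigl\|A\ba+\bb+\sum_n\bJ_n^\top\bxi_n\Bigr\|^2\Bigr\}.\label{eq:Phi}
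\end{align}
The maximizer in \eqref{eq:Phi} is unique, and it defines the \emph{proposal}
\[
\bz=-R^2\Bigl(A\ba+\bb+\sum_n\bJ_n^\top\bxi_n\Bigr).
\]
Let $\EE_n$ and $\EE_n^\circ$ denote expectations under the densities proportional to the integrands of $Z_n(A,\bxi_n)$ and $Z_n^\circ(A,A\bJ_n\bx)$. The disagreement between the two models of $\ell_n$ is measured by
\[
\Gamma_n=A\Bigl(\EE_n^\circ\bigl[\ip{\by}{\bJ_n\bz}-\varphi_n^\circ(\by)\bigr]-\EE_n[\varphi_n(\bw)]\Bigr).
\]
Algorithm~\ref{alg:cp} moves $\bx$ towards $\bz$ and uses a separate test for each oracle.

\begin{algorithm}[ht]
\caption{CP-DECORE}\label{alg:cp}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} the constants $\epsilon,R,\cD,L,\Delta$ of the reduced problem
\STATE Set $T=\ln(4M\Delta/\epsilon)$, $W=MT/(\cD+2T)$, $A=1/\Delta$, $\bx=\bm0$
\STATE Form the chart $(\bm0,\bm0)$ and call each $\ell_n$ at $\bm0$
\WHILE{$A<MT/\epsilon$}
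\IF{$\bx$ is on the boundary of the cell}
\STATE Renew the chart at $\bx$
\ELSIF{$\Gamma_n\ge2$ for some $n$}
\STATE Call this $\ell_n$ at $\bJ_n\bz$ and update $\varphi_n,\varphi_n^\circ$
\ELSE
\STATE Follow $\dot A=A$, $\dot\bx=\bz-\bx$ until one of the two tests holds or $A=MT/\epsilon$
\ENDIF
\ENDWHILE
\STATE {\bfseries Output:} $\bx$
\end{algorithmic}
\end{algorithm}

The proposals may jump and may lie outside $\dom F$. To see why their running average $\bx$ moves little, suppose that $\bp=P(\bx)$ were exactly $\partial F(\bx)$. Since $\bz=\bx+\dot\bx$, we would have
\[
\ip{\dot\bp}{\bz-\bu}=\frac d{dt}D_F(\bu,\bx)+\|\dot\bx\|_{\bx}^2 .
\]
Thus the potential argument that bounds the number of loss calls also bounds the integral of the squared speed of $\bx$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:sc}, \ref{as:data} and~\ref{as:sum} hold. Put
\[
\Delta=NLR+\lambda\bigl(1+\cD+R\|\partial h(\bth_0)\|\bigr),\qquad T=\ln(4M\Delta/\epsilon),
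\]
and let $\epsilon\le\Delta$. Then Algorithm~\ref{alg:cp}, applied to the reduced problem, yields $\bth\in\dom h$ with $\cL(\bth)\le\cL^*+28\epsilon$. It makes at most
\[
33\,MT\ \text{ loss calls}\qquad\text{and}\qquad O\bigl(\sqrt{\cD T}+T\bigr)\ \text{ regularizer calls}.
\]
In the setting of Remark~\ref{rem:D}(ii), with $\Delta_0\le\Delta$, the second count is $O(\sqrt\nu\,T)$.
\end{theorem}

\begin{remark}
For deterministic methods, the first count is optimal up to a constant factor as $\epsilon\to0$, even without a regularizer. To see this, apply the $\Omega(d_n\log(1/\epsilon))$ lower bound of \cite{NY} separately to $N$ losses on disjoint groups of variables. For a model that is linear in $\bth$ and has $d$ outputs, the theorem uses $O(dT)$ calls per sample on average, however large $n_w$ is.
\end{remark}

\section{Second-order (Mini-batch) Optimization}\label{sec:ggn}

When $M$ is large, dimension-free bounds are preferable. We now drop Assumption~\ref{as:sum} and fix a measurable selection $g'$ of subgradients of $g$.

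\begin{assumption}\label{as:or}
A \emph{loss call} at $\by\in\rr^{n_w}$ uses fresh randomness and returns a vector $\bq$ and a symmetric matrix $\bG\succeq\bm0$. For known $\sigma,L_0,L_1,L_2\ge0$ and all $r>0$, they satisfy $\EE\bq=g'(\by)$, $\EE\|\bq-g'(\by)\|^2\le\sigma^2$, and
\[
\Bigl(\EE\sup_{\|\bw-\by\|\le r}\|g'(\bw)-g'(\by)-\bG(\bw-\by)\|^2\Bigr)^{1/2}\le L_0+L_1r+L_2r^2 .
\]
\end{assumption}

The choice $\bG=\bm0$ covers first-order oracles for smooth and nonsmooth losses. Suppose instead that $\partial^2g$ is $\gamma_g$-Lipschitz and that $(\bq,\bG)$ are the gradient and GGN matrix of one mini-batch. Then $L_0=0$, $L_2=\gamma_g/2$, and $L_1$ is a bound on the root mean square of $\|\bG-\partial^2g\|$. The matrix $\bG$ may be biased and may depend on $\bq$. The assumption passes to the reduced problem, because $f-g$ is a known affine function.

The flow of Section~\ref{sec:cp} is replaced by an implicit step. Its input is a point $\bx$ interior to the cell, the vector $\bp=P(\bx)$, a point $\bz$, numbers $\tau\in(0,\frac12]$ and $\rho>0$, and a monotone affine map $\bv(\cdot)$. For $s\in(0,\tau]$, let $(\bze(s),\kappa(s))$ solve
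\begin{equation}\label{eq:vi}
\begin{gathered}
(\tau^{-1}+\kappa)\bze+\bv(\bze)+\frac Ws\bigl[P\bigl(\bx+s(\bz+\bze-\bx)\bigr)-\bp\bigr]=\bm0,\\
\|\bze\|\le\rho,\qquad\kappa\ge0,\qquad\kappa(\rho-\|\bze\|)=0,
\end{gathered}
\end{equation}
and put $\bx(s)=\bx+s(\bz+\bze(s)-\bx)$. The routine \textsc{Step} increases $s$ from $0$. Whenever $\bx(s)$ reaches the boundary of the cell, it renews the chart there, keeping $\bx$ and $\bp$ fixed in \eqref{eq:vi}. It stops as soon as $s(\tau^{-1}+\kappa(s))=1$, after any renewal that is due. It returns $s$, $\bze=\bze(s)$, $\bx^+=\bx(s)$ and $\bp^+=P(\bx^+)$.

\begin{lemma}\label{lem:step}
\textsc{Step} is well defined and makes finitely many renewals. Let $\Lambda$ be the length of the polygonal path through $\bx$, the renewal points and $\bx^+$. Then
\begin{enumerate}
\item[(i)] $\bze+s\bv(\bze)+W(\bp^+-\bp)=\bm0$, and $s=\tau$ or $\|\bze\|=\rho$;
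\item[(ii)] $\ip{\bp^+-\bp}{\bx^+-\bx}\ge\Lambda^2/2$;
\item[(iii)] $F(\bx^+)-F(\bx)-\ip{\bp}{\bx^+-\bx}\ge-\Lambda/6$.
\end{enumerate}
\end{lemma}

Put $\mu(r)=2\sigma+L_0+L_1r+L_2r^2$. The resulting method is Algorithm~\ref{alg:ggn}.

\begin{algorithm}[ht]
\caption{GGN-DECORE}\label{alg:ggn}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} the constants $\epsilon,R,\cD$ of the reduced problem, and $\Delta\ge\max\{\epsilon,f(\bx_0)-f^*\}$
\STATE Let $K$ be the least positive integer with $4R\,\mu(15RK^{-3/2})\le\epsilon\sqrt K$
\STATE Set $T=1+\ln(\Delta/\epsilon)$, $W=R^2/(\cD+2T)$, $A_0=R^2/\Delta$, $\bar A=R^2/\epsilon$
\STATE Form the chart $(\bx_0,\bm0)$ and set $\bp_0=\partial F(\bx_0)$, $\bz_0=\bx_0$
\FOR{$k=0,1,\dots$ as long as $A_k<\bar A$}
\STATE Set $\tau_k=\min\{\frac12,\frac1K(\bar A/A_k)^{1/4}\}$, $A_{k+1}=A_k/(1-\tau_k)$, $\rho_k=15R\sqrt{\tau_k}$
\STATE Call the loss at $\by_k=\bx_k+\tau_k(\bz_k-\bx_k)$ to get $(\bq_k,\bG_k)$
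\STATE Run \textsc{Step} on $\bx_k,\bp_k,\bz_k,\tau_k,\rho_k$ and $\bv(\bze)=A_{k+1}(\bq_k+\tau_k\bG_k\bze)$ to get $s_k,\bze_k,\bx_{k+1},\bp_{k+1}$
\STATE Call the loss at $\hat\bx_k=\by_k+\tau_k\bze_k$ to get the vector $\hat\bq_k$
\STATE Set $\bz_{k+1}=\bz_k-s_kA_{k+1}\hat\bq_k-W(\bp_{k+1}-\bp_k)$
\ENDFOR
\STATE {\bfseries Output:} the last iterate $\bx_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ggn}
Let Assumptions~\ref{as:sc}, \ref{as:data} and~\ref{as:or} hold. Let $\Delta_0\ge\max\{\epsilon,\cL(\bth_0)-\cL^*\}$ be known, and put $T=1+\ln((\Delta_0+\lambda)/\epsilon)$. Algorithm~\ref{alg:ggn}, applied to the reduced problem, makes
\begin{equation}\label{eq:K}
O\biggl(T+\frac{(\sigma+L_0)^2R^2}{\epsilon^2}+\Bigl(\frac{L_1R^2}\epsilon\Bigr)^{1/2}+\Bigl(\frac{L_2R^3}\epsilon\Bigr)^{2/7}\biggr)
\end{equation}
loss calls. With probability at least $9/10$, and surely if the oracle is deterministic, it makes $O(\sqrt{\cD T}+T)$ regularizer calls and yields $\bth\in\dom h$ with $\cL(\bth)\le\cL^*+100\epsilon$.
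\end{theorem}

\begin{corollary}\label{cor:sc}
Suppose in addition that $\cL$ is $\gamma$-strongly convex with minimizer $\bth^*\in\dom h$, that $D_h(\bth^*,\bth_0)\le\cD$, and that the oracle is deterministic with $\sigma=L_0=0$. Then restarts of Algorithm~\ref{alg:ggn} reach accuracy $\epsilon$ with $O(\sqrt{\cD}\,T^{3/2}+T^2)$ regularizer calls and
\[
O\Bigl(T^2+T\sqrt{L_1/\gamma}+\bigl(L_2^2\Delta_0/\gamma^3\bigr)^{1/7}\Bigr)
\]
loss calls.
\end{corollary}

The corollary gives a global rate for the problem class of \cite{SCORE} when its regularity assumptions hold globally. In the notation of that paper, $\gamma=\gamma_l+\lambda\gamma_a$ and $L_2=\gamma_g/2$. No Lipschitz constant of the regularizer is needed.

\begin{remark}
Once $s$, $\kappa$ and the coefficient of $\be$ in $P$ are fixed, the equation in \eqref{eq:vi} is linear in $\bze$. For a separable $h$ and a GGN matrix built from $m$ samples with $d$ outputs, its matrix is diagonal plus rank at most $dm+1$. It therefore reduces to a system of the same size as the one in GGN-SCORE.
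\end{remark}

\section{Comparison with Existing Methods}\label{sec:cmp}

Table~\ref{tab} compares the guarantees for a barrier. Here $K$ is the number of calls that the loss would need on its own. Each of the last three terms of \eqref{eq:K} matches a known lower bound \cite{NY,ASS,Aga23}. We claim no novelty for the loss counts alone; see \cite{Dong,Aga26}. What is new is that they are attained together with a regularizer count that has no polynomial dependence on $K$.

\begin{table}[ht]
\centering
\caption{Guaranteed numbers of oracle calls, up to logarithmic factors.}\label{tab}
\small
\begin{tabular}{lll}
\toprule
method & loss calls & barrier calls\\
\midrule
loss method outside, interior-point method inside & $K$ & $K\sqrt\nu$\\
path-following outside \cite{TKC}, loss method inside & $K\sqrt\nu$ or more & $\sqrt\nu$\\
online Newton steps, Lipschitz losses \cite{GM} & $K$ & $K$ gradients, $\sqrt{\nu K}$ Hessians\\
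Theorems~\ref{thm:main} and~\ref{thm:ggn} & $K$ & $\sqrt\nu$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

A self-concordant barrier need be evaluated only as often as in one interior-point solve, whatever convex loss accompanies it, while the loss is still queried at its optimal rate. For a general self-concordant regularizer, the count is governed by its Bregman divergence from the starting point to the solution.

These are statements about oracle calls, and computations on stored models are assumed exact. Algorithm~\ref{alg:cp} evaluates integrals, as the centre-of-gravity method does, and follows a differential equation. We prove no bound on its arithmetic cost and report no experiments. We also prove no lower bound on the number of regularizer calls, and non-convex losses are not covered. An efficient implementation of Algorithm~\ref{alg:cp} is a natural next step.

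\appendix
\section{Useful Results}

\begin{lemma}[{\cite[Section 5.1]{Nes}, \cite[Section 2.3]{NN}}]\label{lem:sc}
Let $F$ satisfy the conditions imposed on $h$ in Assumption~\ref{as:sc}, and let $\bc\in\dom F$.
\begin{enumerate}
\item[(i)] If $r=\|\bw-\bc\|_{\bc}<1$, then $\bw\in\dom F$, $(1-r)\|\cdot\|_{\bc}\le\|\cdot\|_{\bw}$, and
\[
\|\partial F(\bw)-\partial F(\bc)-\partial^2F(\bc)(\bw-\bc)\|_{\bc}^*\le r^2/(1-r).
\]
\item[(ii)] $D_F(\bu,\bc)\ge\omega(\|\bu-\bc\|_{\bc})$ for all $\bu\in\dom F$.
\item[(iii)] If $F$ is a $\nu$-self-concordant barrier, $\bw$ lies in the closure of $\dom F$, and $\alpha\in(0,1]$, then $F(\bw+\alpha(\bc-\bw))\le F(\bc)+\nu\ln(1/\alpha)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Gr\"unbaum's inequality for log-concave densities {\cite{LV}}]\label{lem:gr}
A closed halfspace that contains the mean of a log-concave probability density has probability at least $1/e$.
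\end{lemma}

\begin{lemma}\label{lem:cut}
Let $\varphi$ be convex and continuous on a ball $B$, let $A>0$, and put $Z=\ln\frac1{|B|}\int_Be^{\ip{\bxi}{\bw}-A\varphi(\bw)}d\bw$. Let $\EE$ refer to the density proportional to the integrand. If an affine function $l$ satisfies $l(\EE\bw)\ge\EE\varphi+1/A$, then replacing $\varphi$ with $\max\{\varphi,l\}$ lowers $Z$ by at least $0.45$.
\end{lemma}
\begin{proof}
Write $e^{-A\varphi(\bw)}=\int_{\varphi(\bw)}^\infty Ae^{-Ar}dr$. Then $|B|e^Z$ is the integral of the log-concave function $Ae^{\ip{\bxi}{\bw}-Ar}$ over the convex set $\{(\bw,r)\colon\bw\in B,\ r\ge\varphi(\bw)\}$. The normalized density has mean $(\EE\bw,\EE\varphi+1/A)$. The replacement removes the halfspace $\{r\le l(\bw)\}$, up to a null set, and this halfspace contains the mean. By Lemma~\ref{lem:gr}, $Z$ falls by at least $-\ln(1-1/e)>0.45$.
\end{proof}

\begin{lemma}\label{lem:sched}
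Algorithm~\ref{alg:ggn} performs $\bar k\le2T+5K$ iterations, and
\[
\sum_k\tau_k\le T,\qquad \epsilon\sum_k\tau_kA_{k+1}\le2R^2,\qquad\sum_k\tau_k^2A_{k+1}^2\,\mu(\tau_k\rho_k)^2\le R^2 .
\]
\end{lemma}
\begin{proof}
We have $\tau_kA_{k+1}=A_{k+1}-A_k$ and $A_{k+1}\le2A_k$, so $A_{\bar k}\le2\bar A$. This gives the second inequality. The first follows from $\tau_k\le\ln(A_{k+1}/A_k)$. In particular, at most $2T$ iterations have $\tau_k=1/2$. Each other iteration raises $A_k^{1/4}$ by at least $\tau_kA_k^{1/4}/4=\bar A^{1/4}/(4K)$, so there are at most $5K$ of them.

Put $\mu_*=\mu(15RK^{-3/2})$. Since $\mu$ is nondecreasing and $\mu(\alpha r)\le\alpha^2\mu(r)$ for $\alpha\ge1$, we have $\mu(\tau_k\rho_k)\le\mu_*(\bar A/A_k)^{3/4}$. Also $\tau_kA_{k+1}\le2\bar A^{1/4}A_k^{3/4}/K$. The third sum is therefore at most
\[
\frac{2\mu_*^2\bar A^{7/4}}K\sum_k\frac{A_{k+1}-A_k}{A_k^{3/4}}
\le\frac{2\mu_*^2\bar A^{7/4}}K\,2^{3/4}\int_0^{2\bar A}\frac{dA}{A^{3/4}}
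=\frac{16\mu_*^2\bar A^2}K\le R^2,
\]
by the choice of $K$.
\end{proof}

\section{Missing Proofs}

\begin{proof}[\textbf{Proof of Remark~\ref{rem:D}}]
In case (i), $\lambda D_h(\bth^*,\bth_0)=\lambda(h(\bth^*)-h(\bth_0))\le g(\bth_0)-g(\bth^*)\le g(\bth_0)$.

In case (ii), take $\bu=\bth^*+\alpha(\bth_0-\bth^*)$ with $\alpha=\epsilon/\Delta_0$. Convexity gives $\cL(\bu)\le\cL^*+\epsilon$. Put $r=\|\bu-\bth_0\|_{\bth_0}$. Since $r/2\le\omega(r)+1$, Lemma~\ref{lem:sc}(iii) and (ii) give
\[
D_h(\bu,\bth_0)\le\nu\ln(1/\alpha)+\tfrac14r\le\nu\ln(1/\alpha)+\tfrac12D_h(\bu,\bth_0)+\tfrac12 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:lift}}]
On $\dom F=\{\bth\in\dom h,\ \psi>0\}$ we have $f=\cL+\lambda\psi$, which gives the three statements about $f$.

Let primes denote derivatives along a line, and put $a^2=(1+1/\psi)h''$ with $a\ge0$, and $b=|\psi'|/\psi$. Since $\psi''=-h''$, we have $F''/4=a^2+b^2$ and
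\[
\frac{|F'''|}4=\Bigl|\Bigl(1+\frac1\psi\Bigr)h'''-\frac{3h''\psi'}{\psi^2}-\frac{2\psi'^3}{\psi^3}\Bigr|
\le2a^3+3a^2b+2b^3\le4(a^2+b^2)^{3/2}.
\]
The last step holds because $3a^2b+2b^3=3b-b^3\le2$ when $a^2+b^2=1$. Hence $|F'''|\le2(F'')^{3/2}$. Moreover $F''>0$ in every nonzero direction. Along a sequence tending to a boundary point of $\dom F$, the condition $\psi>0$ keeps $h(\bth)$ bounded above. So the limit of $\bth$ lies in $\dom h$, and then $\psi\to0$ and $F\to\infty$.

Finally, let $s=\min\{1,\epsilon/\lambda\}$ and choose $\bu'=(\bu,\upsilon)$ with $\psi(\bu')=s$. Then $f(\bu')\le\cL^*+2\epsilon$. Also $|\beta\upsilon/R|=|h(\bu)-h(\bth_0)+s-1|\le\beta$, so $\|\bu'-\bx_0\|\le2R$. Since $\psi(\bx_0)=1$ and $\ip{\partial\psi(\bx_0)}{\bu'-\bx_0}=D_h(\bu,\bth_0)+s-1$,
\[
D_F(\bu',\bx_0)=4\bigl[2D_h(\bu,\bth_0)+s-1-\ln s\bigr]\le8\cD+4\ln(1/s).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:chart}}]
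The last term of $P$ is $\frac49$-Lipschitz from $\|\cdot\|_{\bc}$ to $\|\cdot\|_{\bc}^*$, which gives (i). For $r=\|\bw-\bc\|_{\bc}\le1/4$, Lemma~\ref{lem:sc}(i) gives
\[
\|P(\bw)-\partial F(\bw)\|_{\bc}^*\le\frac{r^2}{1-r}+\frac{1-4r}9\le\frac r3+\frac{1-4r}9=\frac{1-r}9 .
\]
It also gives $\|\cdot\|_{\bw}^*\le\|\cdot\|_{\bc}^*/(1-r)$, and (ii) follows. By (ii) and Lemma~\ref{lem:sc}(ii),
\[
V(\bu,\bw)\ge\min_{r\ge0}\{\omega(r)-r/9\}=\tfrac19-\ln\tfrac98>-\tfrac1{36}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
We work with the reduced problem, its constants, and its comparison point $\bu$, so that $\|\bu\|\le R$. Time $t$ is defined by $A=e^t/\Delta$. Throughout the run, $A\epsilon\le MT$ and $t\le T+\ln T\le2T$. Note also that $T>1$ and $N\le M$.

\emph{Step 1: the proposal.}
Each $Z_n$ is smooth. As a function of $\bxi$ it has a positive definite Hessian, and it is coercive because $\bm0$ is interior to $B_n$. Hence the maximizer in \eqref{eq:Phi} exists and is unique. For fixed models it is smooth in $(A,\bb)$, by the implicit function theorem. Stationarity and the envelope theorem give
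\begin{equation}\label{eq:env}
\bJ_n\bz=\EE_n\bw\in B_n,\qquad\partial_{\bb}\Phi=\bz,\qquad\partial_A\Phi=\ip{\ba}{\bz}+\sum_n\EE_n\varphi_n .
\end{equation}
So all calls to $\ell_n$ are made in $B_n$. Since $\frac d{dt}(A\bx)=A\bz$, the point $\bx$ is an average of $\bm0$ and earlier proposals, and $\bJ_n\bx\in B_n$ as well.

Between calls, the vector field is locally Lipschitz and $\bx$ stays in a compact cell. The flow therefore exists and is unique until the next call or the end of the run. Since the $\Gamma_n$ are continuous between calls, each flow phase has positive duration, and $\Gamma_n\le2$ during it.

\emph{Step 2: the potential.} Define
\[
E=U-\Phi+\ip{\bb}{\bu}+W\,V(\bu,\bx).
\]
Put $\delta=\epsilon/\Delta\le1$. Then $N\delta LR\le\epsilon$ and $\ln(2/\delta)\le T$.

Let $\bw=\bJ_n\bx$, and let $\bar\by$ be a subgradient of $\ell_n$ at $\bw$. For every queried point $\bw_j$ and every $\by$ with $\|\by-\bar\by\|\le\delta L$,
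\[
\ip{\by}{\bw_j}-\ell_n(\bw_j)\le\ip{\by}{\bw}-\ell_n(\bw)+\ip{\by-\bar\by}{\bw_j-\bw}\le\ip{\by}{\bw}-\ell_n(\bw)+4\delta LR .
\]
These $\by$ fill a fraction $(\delta/2)^{d_n}$ of $B_n^\circ$. Hence $Z_n^\circ(A,A\bw)\ge A\ell_n(\bw)-4A\delta LR-d_nT$, and so
\begin{equation}\label{eq:Ulow}
U\ge Af(\bx)-5MT .
\end{equation}

Next, restrict the integral defining $Z_n$ to the ball of radius $\delta R$ about $\bJ_n\bu$. On this ball, $\varphi_n\le\ell_n\le\ell_n(\bJ_n\bu)+\delta LR$. Jensen's inequality gives
\[
Z_n(A,\bxi_n)\ge\ip{\bxi_n}{\bJ_n\bu}-A\ell_n(\bJ_n\bu)-A\delta LR-d_nT .
\]
Also $-\frac{R^2}2\|\bv\|^2\le\ip{\bv}{\bu}+\frac12$ for every $\bv$. When both bounds are inserted in \eqref{eq:Phi}, the terms in $\bxi_n$ cancel, and
\begin{equation}\label{eq:Phiup}
\Phi\le Af(\bu)+\ip{\bb}{\bu}+2MT+\tfrac12 .
\end{equation}
From \eqref{eq:Ulow}, \eqref{eq:Phiup}, $f(\bu)\le f^*+\epsilon$ and Lemma~\ref{lem:chart}(iii),
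\begin{equation}\label{eq:Elow}
E\ge A(f(\bx)-f^*)-8MT-\tfrac12-W .
\end{equation}

Initially $\bb=\bm0$, $V=D_F(\bu,\bm0)$ and $\varphi_n^\circ\equiv-\ell_n(\bm0)$, so $U=Af(\bm0)$. In \eqref{eq:Phi}, take $\bxi_n$ to be $A$ times the first subgradient of $\ell_n$. Then $Z_n=-A\ell_n(\bm0)$, and the vector inside the norm has length at most $A\Delta/R=1/R$. Thus $\Phi\ge Af(\bm0)-\frac12$, and
\begin{equation}\label{eq:E0}
E_{\mathrm{initial}}\le\tfrac12+W\cD .
\end{equation}

\emph{Step 3: the flow.}
During a flow phase, $\bp=P(\bx)$ is Lipschitz in $t$. By \eqref{eq:U}, \eqref{eq:env} and $\frac d{dt}(A\bx)=A\bz$, for almost all $t$,
\[
\dot U-\dot\Phi=\sum_n\Gamma_n-W\ip{\dot\bp}{\bz},\qquad
\dot V=\ip{\dot\bp}{\bx-\bu}+\ip{\bp-\partial F(\bx)}{\dot\bx}.
\]
Using $\dot\bb=W\dot\bp$, $\bz-\bx=\dot\bx$ and Lemma~\ref{lem:chart}(i) and (ii), we obtain
\begin{align}
\dot E&=\sum_n\Gamma_n-W\ip{\dot\bp}{\dot\bx}+W\ip{\bp-\partial F(\bx)}{\dot\bx}\notag\\
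&\le2N-\frac W2\|\dot\bx\|_{\bc}^2+\frac W9\|\dot\bx\|_{\bc}
\le2N+\frac W{81}-\frac W4\|\dot\bx\|_{\bc}^2 .\label{eq:flow}
\end{align}

\emph{Step 4: the calls.}
A renewal changes none of $A$, $\bx$, $P(\bx)$, so it does not change $E$.

A loss call at $\bw=\bJ_n\bz$ raises $\varphi_n$ and $\varphi_n^\circ$ pointwise. Hence it cannot raise $U$ or lower $\Phi$, and the other terms of $E$ are unchanged. Let $\bxi_n,\EE_n,\EE_n^\circ$ refer to the state before the call. There are two cases.

If $\ell_n(\bw)\ge\EE_n\varphi_n+1/A$, apply Lemma~\ref{lem:cut} to the new affine piece of $\varphi_n$. By \eqref{eq:env}, its value at the mean is $\ell_n(\bw)$. So $Z_n(A,\bxi_n)$ falls by at least $0.45$, and the maximum $\Phi$ rises by at least that much.

Otherwise, the inequality $\Gamma_n\ge2$ gives
\[
\ip{\EE_n^\circ\by}{\bw}-\ell_n(\bw)\ge\EE_n^\circ\varphi_n^\circ+1/A .
\]
Now Lemma~\ref{lem:cut} applies to the new affine piece of $\varphi_n^\circ$, and $U$ falls by at least $0.45$. In both cases $E$ falls by at least $0.45$.

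\emph{Step 5: counting.}
At any moment of the run, let $C$ be the number of loss calls made after the first $N$. Combining \eqref{eq:Elow}, \eqref{eq:E0}, \eqref{eq:flow} and Step~4 gives
\begin{align*}
A(f(\bx)-f^*)+0.45\,C+\frac W4\int_0^t\|\dot\bx\|_{\bc}^2\,dt
&\le1+8MT+4NT+W\Bigl(\cD+1+\frac{2T}{81}\Bigr)\\
&\le14MT .
\end{align*}
The three terms on the left are nonnegative, because $\bx\in\dom F$. Hence $C+N\le33MT$. By the Cauchy--Schwarz inequality, the path of $\bx$ has length at most $\sqrt{112\,T(\cD+2T)}$. By Remark~\ref{rem:len}, there are at most $43\sqrt{T(\cD+2T)}$ renewals. In particular there are finitely many calls, so the run reaches $A=MT/\epsilon$. At that point $f(\bx)-f^*\le14\epsilon$.

If $\lambda>0$, the reduction doubles $\epsilon$, $R$ and $\Delta$, which leaves $T$ unchanged. It replaces $\cD$ with at most $8\cD+4T$. The balls $B_n$ then have radius $4R$ in the original constants, as allowed by Assumption~\ref{as:sum}. This gives the stated bounds.
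\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:step}}]
For a fixed chart, \eqref{eq:vi} is the variational inequality on the ball $\|\bze\|\le\rho$ for the map
\[
\Psi_s(\bze)=\bze/\tau+\bv(\bze)+\frac Ws\bigl[P(\bx+s(\bz+\bze-\bx))-\bp\bigr].
\]
This map is jointly continuous for $s>0$ and $\tau^{-1}$-strongly monotone in $\bze$. So $\bze(s)$ exists, is unique, and is continuous in $s$. The same holds for $\kappa(s)=\|\Psi_s(\bze(s))\|/\rho$. Consider the continuous function
\[
\chi(s)=\max\{s(\tau^{-1}+\kappa(s)),\ 4\|\bx(s)-\bc\|_{\bc}\},
\]
which satisfies $\chi(\tau)\ge1$. For the first chart, $\kappa(s)$ stays bounded as $s\downarrow0$, because $P$ is Lipschitz and $P(\bx)=\bp$. So $\chi<1$ for small $s$. A renewal preserves the value of the model at $\bx(s)$, and therefore the solution of \eqref{eq:vi} at the current $s$. If the routine does not stop there, then $\chi(s)<1$ for the new chart. In each case the next event is the next root of $\chi=1$, and it exists.

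Let $0=s_0<s_1<s_2<\cdots$ be the parameters of the events. For $j\ge1$, let $\bze_j,\kappa_j$ be the solution at $s_j$, and put $\bxi_j=\bx(s_j)-\bx$ and $\bpi_j=P(\bx(s_j))-\bp$. Put $\bxi_0=\bpi_0=\bm0$, and let $\Lambda_j$ be the length of the $j$th segment. By \eqref{eq:vi},
\begin{equation}\label{eq:ratio}
\bxi_j/s_j=\bz-\bx+\bze_j,\qquad W\bpi_j/s_j=-(\tau^{-1}+\kappa_j)\bze_j-\bv(\bze_j).
\end{equation}
The vector $\kappa_j\bze_j$ lies in the normal cone of the ball at $\bze_j$, and $\bv$ is monotone. Hence the last inner product in the following identity, valid for $j\ge2$, is nonpositive:
\[
\frac{\ip{\bpi_j-\bpi_{j-1}}{\bxi_j-\bxi_{j-1}}}{s_j-s_{j-1}}
=\frac{\ip{\bpi_j}{\bxi_j}}{s_j}-\frac{\ip{\bpi_{j-1}}{\bxi_{j-1}}}{s_{j-1}}
+\frac{s_js_{j-1}}{s_j-s_{j-1}}\Bigl\langle\frac{\bpi_j}{s_j}-\frac{\bpi_{j-1}}{s_{j-1}},\frac{\bxi_j}{s_j}-\frac{\bxi_{j-1}}{s_{j-1}}\Bigr\rangle .
\]
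Both ends of a segment use the same model, so the numerator on the left is at least $\Lambda_j^2/2$ by Lemma~\ref{lem:chart}(i). This also holds for $j=1$. Summing and using the Cauchy--Schwarz inequality gives, for every $j\ge1$,
\begin{equation}\label{eq:len}
\ip{\bpi_j}{\bxi_j}\ge\frac{s_j}2\sum_{i\le j}\frac{\Lambda_i^2}{s_i-s_{i-1}}\ge\frac12\Bigl(\sum_{i\le j}\Lambda_i\Bigr)^2 .
\end{equation}
By \eqref{eq:ratio} and $s_j(\tau^{-1}+\kappa_j)\le1$, the vectors $\bpi_j$ and $\bxi_j$ are bounded uniformly in $j$. A segment between two renewals has length $1/4$, so \eqref{eq:len} shows that there are finitely many events. At the last event, \eqref{eq:len} is (ii), and multiplying \eqref{eq:vi} by $s$ gives the equation in (i). If $s<\tau$, then $\kappa>0$ and so $\|\bze\|=\rho$.

If $\Lambda\ge1/4$, then (iii) follows from Lemma~\ref{lem:chart}(iii). Otherwise there are at most two segments, and Lemma~\ref{lem:sc}(i) gives $\|\bx^+-\bx\|_{\bc}\le\frac43\Lambda$ for the first centre $\bc$. By convexity and Lemma~\ref{lem:chart}(ii), the left side of (iii) is at least $\ip{\partial F(\bx)-\bp}{\bx^+-\bx}\ge-\frac4{27}\Lambda\ge-\Lambda/6$.
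\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ggn}}]
We again work with the reduced problem. Let $V_k=F(\bu)-F(\bx_k)-\ip{\bp_k}{\bu-\bx_k}$ and
\[
E_k=A_k(f(\bx_k)-f^*)+\tfrac12\|\bz_k-\bu\|^2+W(V_k+1).
\]
All three terms are nonnegative. Fix $k$, and drop this index from $s,\tau,\rho,\bze,\hat\bx,\hat\bq$ and from the length $\Lambda$ of the step. Put $\tilde\bz=\bz_k+\bze$ and $\bpi=\bp_{k+1}-\bp_k$.

\emph{The loss.}
We have $\hat\bx=(1-\tau)\bx_k+\tau\tilde\bz$. The subgradient inequalities from $\hat\bx$ to $\bx_k$ and to $\bu$ give
\[
f(\hat\bx)\le(1-\tau)f(\bx_k)+\tau f(\bu)+\tau\ip{f'(\hat\bx)}{\tilde\bz-\bu}.
\]
Since $\bx_{k+1}=(1-s/\tau)\bx_k+(s/\tau)\hat\bx$, convexity yields
\begin{equation}\label{eq:b1}
f(\bx_{k+1})-f^*\le(1-s)(f(\bx_k)-f^*)+s\epsilon+s\ip{f'(\hat\bx)}{\tilde\bz-\bu}.
\end{equation}

\emph{The Euclidean term.}
Let $\bm d_k=\hat\bq-\bq_k-\bG_k(\hat\bx-\by_k)$. Lemma~\ref{lem:step}(i) gives $\tilde\bz-\bz_{k+1}=sA_{k+1}\bm d_k$. Since $\bz_k-\bz_{k+1}=sA_{k+1}\hat\bq+W\bpi$, expanding the squares gives
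\begin{equation}\label{eq:b2}
\ip{sA_{k+1}\hat\bq+W\bpi}{\tilde\bz-\bu}
=\tfrac12\|\bz_k-\bu\|^2-\tfrac12\|\bz_{k+1}-\bu\|^2-\tfrac12\|\bze\|^2+\tfrac12s^2A_{k+1}^2\|\bm d_k\|^2 .
\end{equation}

\emph{The regularizer.}
We have $\tilde\bz-\bx_{k+1}=\frac{1-s}s(\bx_{k+1}-\bx_k)$ and
\[
\ip{\bpi}{\bx_{k+1}-\bu}=V_{k+1}-V_k+F(\bx_{k+1})-F(\bx_k)-\ip{\bp_k}{\bx_{k+1}-\bx_k}.
\]
By Lemma~\ref{lem:step}(ii) and (iii), and since $s\le1/2$,
\begin{equation}\label{eq:b3}
\ip{\bpi}{\tilde\bz-\bu}\ge V_{k+1}-V_k-\frac\Lambda6+\frac{\Lambda^2}{4s}\ge V_{k+1}-V_k+\frac{\Lambda^2}{8s}-\frac s{18}.
\end{equation}

\emph{The recursion.}
Multiply \eqref{eq:b1} by $A_{k+1}$, and use \eqref{eq:b2}, \eqref{eq:b3}, $s\le\tau$ and $A_k=(1-\tau)A_{k+1}$:
\begin{align*}
E_{k+1}+\frac{W\Lambda^2}{8s}\le{}&E_k+\Bigl[(\tau-s)A_{k+1}(f(\bx_k)-f^*)-\tfrac12\|\bze\|^2\Bigr]+\tau A_{k+1}\epsilon+\frac{W\tau}{18}\\
&+\tfrac12\tau^2A_{k+1}^2\|\bm d_k\|^2+sA_{k+1}\ip{f'(\hat\bx)-\hat\bq}{\tilde\bz-\bu}.
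\end{align*}
Suppose that $E_k\le50R^2$. Then the bracket is nonpositive. This is clear if $s=\tau$. Otherwise $\|\bze\|=\rho$, and the bracket is at most $2\tau E_k-\frac{225}2\tau R^2\le0$.

The last term has conditional mean zero, because $s$, $\hat\bx$ and $\tilde\bz$ are determined before $\hat\bq$ is drawn. Moreover $\|\hat\bx-\by_k\|\le\tau\rho$, and
\[
\bm d_k=[\hat\bq-f'(\hat\bx)]+[f'(\hat\bx)-f'(\by_k)-\bG_k(\hat\bx-\by_k)]+[f'(\by_k)-\bq_k].
\]
By Minkowski's inequality and Assumption~\ref{as:or}, the expectation of $\|\bm d_k\|^2$ given the earlier iterations is at most $\mu(\tau\rho)^2$.

Put $Y_k=E_k+\frac W8\sum_{i<k}\Lambda_i^2/s_i\ge0$. Let $k^*$ be the first $k$ with $Y_k>50R^2$, or $\bar k$ if there is none. The schedule is deterministic, so the recursion and Lemma~\ref{lem:sched} give
\[
\EE Y_{k^*}\le E_0+2R^2+\frac{WT}{18}+\frac{R^2}2\le4R^2+W\Bigl(\cD+1+\frac T{18}\Bigr)\le5R^2 .
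\]
By Markov's inequality, $Y_{k^*}\le50R^2$ with probability at least $9/10$. This holds surely for a deterministic oracle. On this event $k^*=\bar k$, so $f(\bx_{\bar k})-f^*\le50\epsilon$, and
\[
\Bigl(\sum_k\Lambda_k\Bigr)^2\le\Bigl(\sum_ks_k\Bigr)\sum_k\frac{\Lambda_k^2}{s_k}\le400\,T(\cD+2T).
\]
By Remark~\ref{rem:len}, there are at most $80\sqrt{T(\cD+2T)}$ renewals. There are $2\bar k\le4T+10K$ loss calls, and the definition of $K$ gives \eqref{eq:K}.

To return to \eqref{eq:prob}, take $\Delta=\Delta_0$ if $\lambda=0$. If $\lambda>0$, take $\Delta=2(\Delta_0+\lambda)$ and apply Lemma~\ref{lem:lift}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:sc}}]
In the analysis of the reduced problem, the distance bound enters only through $\|\bz_0-\bu\|$. So Theorem~\ref{thm:ggn} remains true if $\|\bu-\bar\bth\|\le R$ for some known point $\bar\bth$, provided $\bz_0$ is set to $\bar\bth$ while $\bx_0$ is kept. If $\lambda>0$, we take $\bz_0=(\bar\bth,0)$ and use $\beta=1+\cD+(R+\|\bar\bth-\bth_0\|)\|\partial h(\bth_0)\|$ in Lemma~\ref{lem:lift}. The value of $\beta$ affects neither count.

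Start with $\bar\bth=\bth_0$. Suppose that $\cL(\bar\bth)-\cL^*\le2^{-j}\Delta_0$. Then $\|\bar\bth-\bth^*\|\le R_j\coloneqq(2^{1-j}\Delta_0/\gamma)^{1/2}$. One run with $\bu=\bth^*$, radius $R_j$ and tolerance $2^{-j}\Delta_0/200$ halves the bound on the gap. It makes $O(\sqrt{\cD T}+T)$ regularizer calls and
\[
O\bigl(T+\sqrt{L_1/\gamma}+(L_2R_j/\gamma)^{2/7}\bigr)
\]
loss calls. Summing over $j<\lceil\log_2(\Delta_0/\epsilon)\rceil$ proves the claim, since the last terms form a geometric series.
\end{proof}

\end{document}
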